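# ON THE CONVERGENCE OF SAMPLE DISTRIBUTIONS AS SEEN THROUGH TWO REAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Varadarajan (1958) considered independent, identically distributed random mappings $\xi_1,\xi_2,\ldots$ into a metric space. He proved that their sample distributions converge weakly to the common distribution $\mu$, with probability one, exactly when the mappings are strongly measurable, that is, when $\mu$ has separable support. His proof passes to the real line by following countably many sequences $g(\xi_1),g(\xi_2),\ldots$ with $g$ continuous. We ask how many such sequences are needed if one follows the whole distribution function of each. Our main conclusion is that two suffice, whatever the dimension of the space.

*Let $\mu$ be a probability measure with separable support on any metric space. There are two bounded continuous real functions $f_1,f_2$, depending on $\mu$, with the following property. A sequence of probability measures converges weakly to $\mu$ if and only if the distributions of $f_1$ and of $f_2$, taken separately, converge to their distributions under $\mu$. No such pair exists if $\mu$ has no separable support.*

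The convergence in Varadarajan's theorem thus follows from two applications of the Glivenko–Cantelli theorem.

We also find the price of smoothness. Let $\mu$ be a non-degenerate normal distribution on $R^N$, $N\ge2$. The least number of functions is $2$ for Hölder functions of any given exponent below one, and $N+1$ for Lipschitz functions. No finite number of continuously differentiable functions will do. For Wiener measure two Hölder functions suffice, but no finite number of Lipschitz functions does. Finally, $2d+2$ continuous functions serve at once for all measures carried by a given $\sigma$-compact set of dimension $d$, and in general this number cannot be lowered.

## 1. Definitions and remarks

Throughout, $\mathfrak M$ is a metric space with metric $\rho$, and a *measure* is a Borel probability measure unless otherwise described. Weak convergence is written $\Longrightarrow$. The distribution of $f$ under $\mu$ is $\mu f^{-1}$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Lebesgue measure is $\mathcal L$.

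Let $f_1,\ldots,f_k$ be continuous real functions on $\mathfrak M$, and write $F=(f_1,\ldots,f_k)$.

- They *identify* $\mu$ if $\mu$ is the only measure $\nu$ with $\nu f_j^{-1}=\mu f_j^{-1}$ for every $j$.
- They *control* $\mu$ if $\nu_n\Longrightarrow\mu$ whenever $\nu_nf_j^{-1}\Longrightarrow\mu f_j^{-1}$ for every $j$.

Control implies identification. We shall construct functions which control $\mu$ and also satisfy

$$\|\mu-\nu\|\le\sum_{j=1}^k\|\mu f_j^{-1}-\nu f_j^{-1}\|\qquad\text{for every measure }\nu. \tag{1}$$

No joint distribution enters these definitions, and $\nu$ is unrestricted. Continuity is the essential requirement, since a single Borel function can generate all the Borel sets of a separable metric space.

For linear functions on $R^N$ the subject goes back to Cramér and Wold (1936). Finitely many linear functions suffice within special classes, such as measures with boundedly many atoms and no other mass (Heppes, 1956), elliptical distributions (Fraiman, Moreno and Ransford, 2023) and low-rank measures (Vandermeulen, 2026). They do not identify even a bivariate normal distribution among all measures (Hamedani and Tata, 1975).

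The closest earlier work is the superposition theorem of Kolmogorov (1957) and Ostrand (1965). On a compact metric space of dimension $N$ there are $2N+1$ continuous functions $f_j$ such that every continuous function has the form $\sum g_j(f_j)$ with $g_j$ continuous. These functions control all measures. On a cube they may be taken Lipschitz (Fridman, 1967). Sternfeld (1985) showed that $2N+1$ is minimal for this representation when $N\ge2$, and Sternfeld (1986) studied inequalities like (1) required of all signed measures. These results give no finite bound in infinite dimensions.

We borrow Kolmogorov's device of making functions constant on small pieces, and the category method of Kahane (1975). The additional idea here is to apply the category theorem only to limits of maps with thin range: a graph in Theorem 1, a staircase surface in Theorem 3, a polyhedron in Theorem 6. Theorem 5 is a version, for bounded densities, of the theorem of Vitushkin and Henkin (1967) that superpositions with fixed smooth inner functions are nowhere dense. It follows their plan of proving that the superpositions form a closed subspace.

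Given a separable set $Z$, fix a dense sequence $z_1,z_2,\ldots$ in it. Let $\mathcal U$ be the countable class of finite unions of open balls with centres $z_i$ and rational radii less than one. If $\mu$ is carried by $Z$, every open set contains members of $\mathcal U$ of nearly the same $\mu$-measure. The portmanteau theorem and outer regularity therefore give two facts.

(A) If $\liminf\nu_n(U)\ge\mu(U)$ for all $U\in\mathcal U$, then $\nu_n\Longrightarrow\mu$.

(B) $\|\mu-\nu\|=\sup_{U\in\mathcal U}[\mu(U)-\nu(U)]$.

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$. An example is $t^\alpha$, $0<\alpha<1$. The maps $F:\mathfrak M\to R^2$ for which

$$|F|_\omega=\sup|F|+\sup_{x\ne y}\frac{|F(x)-F(y)|}{\omega(\rho(x,y))}$$

is finite form a Banach space. If $|G|\le a$ and $G$ has Lipschitz constant at most $L$, then $|G|_\omega\le a+2a/\omega(2a/L)$. Consequently:

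(C) Maps which tend uniformly to zero with bounded Lipschitz constants tend to zero in the norm $|\cdot|_\omega$.

## 2. Theorems

We begin with two lemmas.

**Lemma 1 :** *Let $\mu$ have separable support $Z$. Suppose that for each $U\in\mathcal U$ and $\varepsilon>0$ there are a constant $c$ and continuous $g_j:R\to[0,1]$ such that $\psi=c+\sum g_j(f_j)$ satisfies*

$$\psi\le1_U\ \text{ everywhere},\qquad\int\psi\,d\mu>\mu(U)-\varepsilon.$$

*Then $f_1,\ldots,f_k$ control $\mu$ and satisfy* (1).

*Proof :* If $\nu_nf_j^{-1}\Longrightarrow\mu f_j^{-1}$ for all $j$, then $\liminf\nu_n(U)\ge\lim\int\psi\,d\nu_n>\mu(U)-\varepsilon$, and (A) applies. For any $\nu$,

$$\mu(U)-\varepsilon-\nu(U)\le\int\psi\,d\mu-\int\psi\,d\nu\le\sum_j\|\mu f_j^{-1}-\nu f_j^{-1}\|,$$

and (B) applies.

Fix a modulus $\omega$. Let $\mathcal C_0$ be the class of Lipschitz maps $\mathfrak M\to R^2$ whose range lies in a finite union of bounded closed line segments. Let $\mathcal C$ be its closure in the norm $|\cdot|_\omega$. This is a non-empty complete metric space.

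**Lemma 2 :** *Let $\mu$ be a measure, $U$ an open set and $0<\varepsilon<1$. Let $\mathcal O(U,\varepsilon)$ consist of those $F\in\mathcal C$ for which there are Lipschitz functions $g_1,g_2:R\to[0,1]$ with*

$$\sup_{\mathfrak M-U}\,[g_1(f_1)+g_2(f_2)]<1+\varepsilon, \tag{2}$$

$$\int|g_1(f_1)-1_U|\,d\mu+\int[1-g_2(f_2)]\,d\mu<\varepsilon. \tag{3}$$

*Then $\mathcal O(U,\varepsilon)$ is open and dense in $\mathcal C$.*

*Proof :* It is clearly open. Let $F\in\mathcal C_0$ and put $\theta=\varepsilon/7$. We perturb $F$ twice.

First we make it take finitely many values on most of the space. For $r>0$ and real $a$, put $a_i=a+ir$ for all integers $i$. Let $J$ be the union of the intervals $(a_i+\theta r,\,a_{i+1})$. Let $\sigma$ be the continuous function which increases linearly from $a_i$ to $a_{i+1}$ on $[a_i,a_i+\theta r]$ and is constant on each interval of $J$. Averaging over $a\in[0,r)$ shows that, for some $a$, the open set

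$$W=\{f_1\in J,\ f_2\in J\}$$

has measure at least $1-2\theta$.

Put $F'=(\sigma(f_1),\sigma(f_2))$. Since $\sigma$ is piecewise linear, $F'\in\mathcal C_0$. Since $|\sigma(t)-t|\le r$ and $\sigma$ has Lipschitz constant $1/\theta$, (C) shows that $F'$ is as near to $F$ as we please when $r$ is small. The range of $F'$ lies in a finite union $\Gamma$ of segments, and $F'(W)\subset T\times T$ for a finite set $T\subset R$.

Next we lift most of the mass off $\Gamma$ vertically, and move the part in $U$ sideways. Using truncated multiples of distance functions, choose Lipschitz functions $\lambda,\lambda':\mathfrak M\to[0,1]$ as follows.

- $\lambda$ vanishes off $W$ and equals $1$ on an open set $W'$ with $\mu(W')>1-3\theta$.
- $\lambda'$ vanishes off $U\cap W'$ and equals $1$ on a set $A$ with $\mu((U\cap W')-A)<\theta$.

For small $s,t>0$ put

$$F''=F'+(s\lambda',\,t\lambda).$$

Where $\lambda'=0$, and in particular off $U$, the values of $F''$ lie in the compact set

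$$\Gamma'=\Gamma\cup\big(T\times(T+[0,t])\big).$$

Elsewhere they lie in $(T+[0,s])\times(T+t)$. Hence $F''\in\mathcal C_0$, and $F''$ is as near to $F'$ as we please.

Choose $t$ so that no horizontal segment of $\Gamma$ has its height in $T+t$. Then $\Gamma'$ meets $R\times(T+t)$ in a finite set. We may therefore choose $s$ so that $(T+s)\times(T+t)$ is disjoint from $\Gamma'$. Each choice excludes only finitely many values.

Take $g_1=1$ on $T+s$ and $g_2=1$ on $T+t$, with supports so close to these sets that $g_1(y_1)g_2(y_2)=0$ for all $y\in\Gamma'$. Then (2) holds for $F''$. On $W'$ we have $g_2(f_2'')=1$, and hence $g_1(f_1'')=0$ on $W'-U$. On $A$ we have $g_1(f_1'')=1$. So the left side of (3) is less than $4\theta+3\theta=\varepsilon$.

We come to the main theorem.

**Theorem 1 :** *Let $\mu$ be a measure on a metric space, and $\omega$ a modulus. If $\mu$ has separable support, there are two functions $f_1,f_2$ with $|F|_\omega<\infty$ which control $\mu$ and satisfy* (1). *If in addition $\mu$ vanishes on points, they can be chosen to have continuous distribution functions under $\mu$. If $\mu$ has no separable support, no countable family of continuous real functions controls it.*

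*Proof :* The class $\mathcal C$ is unchanged by interchanging the two coordinates. By Lemma 2 and Baire's theorem there is an $F\in\mathcal C$ such that both $(f_1,f_2)$ and $(f_2,f_1)$ belong to $\mathcal O(U,1/m)$ for all $U\in\mathcal U$ and $m\ge2$. With $\varepsilon=1/m$ and the corresponding $g_1,g_2$, put

$$\psi=g_1(f_1)+g_2(f_2)-1-\varepsilon.$$

By (2), $\psi\le1_U$. By (3), $\int\psi\,d\mu>\mu(U)-2\varepsilon$. Lemma 1 gives the first assertion.

Suppose a level set $E$ of $f_1$ has positive measure. By (3), each $1_U$ is a limit in mean of functions of $f_1$, so it is almost everywhere constant on $E$. Hence, for every $m\ge2$, some ball of radius $1/m$ contains almost all of $E$. The intersection of these balls is a point of positive measure. The same applies to $f_2$, and the second assertion follows.

For the last assertion we use Varadarajan's argument. Suppose countably many $f_j$ control $\mu$. Applying the Glivenko–Cantelli theorem to each, we find a sequence of points whose sample distributions $\mu_n$ satisfy $\mu_nf_j^{-1}\Longrightarrow\mu f_j^{-1}$ for all $j$. Then $\mu_n\Longrightarrow\mu$. The closure of the sequence is therefore a separable set of measure one.

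**Corollary :** *Let $\mu$ have separable support and vanish on points. There are continuous $u_1,u_2:\mathfrak M\to[0,1]$ with the following property. The sample distributions of an arbitrary sequence $x_1,x_2,\ldots$ converge weakly to $\mu$ if and only if each of the two real sequences $\{u_1(x_i)\}$, $\{u_2(x_i)\}$ is uniformly distributed in $[0,1]$.*

*Proof :* Let $\Phi_j$ be the continuous distribution function of $f_j$, and put $u_j=\Phi_j(f_j)$. This is uniformly distributed under $\mu$, which gives necessity. The inclusions

$$\{u_j<\Phi_j(t)\}\subset\{f_j\le t\}\subset\{u_j\le\Phi_j(t)\}$$

reduce sufficiency to Theorem 1.

For lower bounds, call a point $x$ *solitary* for $F$ if $F(y)\ne F(x)$ for all $y\ne x$.

**Lemma 3 :** *If $\mathfrak M$ is complete and separable and $f_1,\ldots,f_k$ identify $\mu$, then $\mu$-almost every point is solitary for $F$.*

*Proof :* Otherwise there are disjoint closed balls $B_1,B_2$ such that the analytic set $E=B_1\cap F^{-1}(F(B_2))$ has positive measure. By the Jankov–von Neumann theorem (Kechris, 1995, 18.1), there is a universally measurable $s:F(B_2)\to B_2$ with $F(s(y))=y$. Move each $x\in E$ to $s(F(x))$ and leave the other points fixed. This changes $\mu$ without changing the distribution of $F$.

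**Theorem 2 :** *Let $\mathfrak M$ be complete and separable, and remain connected when any one point is removed. If $\mu$ is not concentrated on two points, no single continuous function identifies it.*

*Proof :* By Lemma 3 such a function $f$ would have three solitary points, with $f(x)<f(y)<f(z)$. It would then omit the intermediate value $f(y)$ on the connected set $\mathfrak M-\{y\}$.

This applies in every separable Banach space of dimension at least two. We turn to Lipschitz functions, which Theorem 1 just fails to provide.

**Theorem 3 :** *Every measure $\mu$ on $R^N$ is controlled by $N+1$ bounded Lipschitz functions which satisfy* (1).

*Proof :* Applying $\tanh$ to each coordinate gives a Lipschitz homeomorphism of $R^N$ onto the interior of $K=[-1,1]^N$. It therefore suffices to treat measures on $K$.

Put $\ell_j(x)=x_j$ for $1\le j\le N$, $\ell_0=-\sum_{j\ge1}\ell_j$, and $q=\max_{0\le j\le N}\ell_j$. In the maximum norm, $|x|/N\le q(x)\le N|x|$. Let $\mathcal H$ be the set of real functions $h$ on $K$ such that

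$$h(y)-h(x)\le q(x-y)\qquad(x,y\in K).$$

Its members are Lipschitz, and it is complete in the uniform metric. With $h\in\mathcal H$ associate the functions $f_j=\ell_j+h$, $0\le j\le N$.

Fix $U$ open in $K$, and $\varepsilon>0$. Consider those $h$ for which there are Lipschitz $g_j:R\to[0,1]$ such that $\psi=1-\sum g_j(f_j)$ satisfies

$$\sup_{K-U}\psi<\varepsilon,\qquad\int\psi\,d\mu>\mu(U)-\varepsilon. \tag{4}$$

They form an open subset of $\mathcal H$. We shall show that it is dense. Baire's theorem and Lemma 1, applied to $\psi-\varepsilon$, then finish the proof.

Let $h\in\mathcal H$. After multiplying $h$ by a number slightly less than one, we may assume that $h(y)-h(x)\le(1-\theta)q(x-y)$ for some $\theta>0$. Given $\delta>0$, choose finitely many points $x^i\in K$ such that every point of $K$ is within $\delta/N$ of one of them. Choose distinct numbers $p_{ij}$ within $\delta$ of $\ell_j(x^i)+h(x^i)$, in such a way that

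$$\mu\{\ell_j-\ell_l=p_{ij}-p_{i'l}\}=0\qquad\text{for all }i,i'\text{ and }j\ne l. \tag{5}$$

This is possible because each successive choice need only avoid a countable set. Define

$$h'(x)=\max_i\min_j\,[p_{ij}-\ell_j(x)],\qquad f_j'=\ell_j+h'.$$

Then $h'\in\mathcal H$. Call $i$ *active* at $x$ if it attains the maximum.

The $i$-th minimum is within $\delta$ of $h(x^i)-q(x-x^i)$. This quantity is always at most $h(x)-\theta q(x-x^i)$, and for some $i$ it is at least $h(x)-2\delta$. It follows that $|h'-h|\le3\delta$, and that $q(x-x^i)\le4\delta/\theta$ whenever $i$ is active at $x$.

Choose a compact $A\subset U$ with $\mu(A)>\mu(U)-\varepsilon$. If $\delta$ is small, no index is active both at a point of $A$ and at a point of $K-U$. Let $I$ be the set of indices active somewhere on $K-U$, and let $\chi_j$ be the indicator of $\{p_{ij}:i\in I\}$.

If $i$ is active at $x$, then $f'_j(x)=p_{ij}$ for some $j$. By (5), for almost every $x$ there is only one $j$ for which $f_j'(x)$ is among the numbers $p_{1j},p_{2j},\ldots$. Hence $\sum\chi_j(f'_j)$ is at least $1$ everywhere on $K-U$, at most $1$ almost everywhere on $K$, and zero almost everywhere on $A$. Thus

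$$\int\Big[1-\sum_j\chi_j(f_j')\Big]d\mu\ge\mu(A).$$

Let Lipschitz functions $g_j$ with values in $[0,1]$ decrease to $\chi_j$. By dominated convergence, (4) eventually holds for $h'$.

The converse needs a geometric lemma. We use Rademacher's theorem and two consequences of the area formula (Federer, 1969, 3.1.6 and 3.2.3). First, a Lipschitz map of an open subset of $R^p$, whose derivative has rank less than $p$ almost everywhere, has a range of $p$-dimensional Hausdorff measure zero. Second, for a Lipschitz map of $R^p$ into itself, the Jacobian vanishes almost everywhere on the inverse image of a null set.

**Lemma 4 :** *Let $F$ be a Lipschitz map of an open ball $B\subset R^N$ into $R^k$, and let $\mathcal L$-almost every point of $B$ be solitary. Then the derivative of $F$ has rank $N$ on a set of positive Lebesgue measure.*

*Proof :* Let $r$ be the largest rank taken on a set of positive measure. Since $F$ is not constant, $r\ge1$. Suppose $r<N$. After renumbering, the Jacobian of $G=(f_1,\ldots,f_r)$ with respect to $x_1,\ldots,x_r$ is non-zero on a set of positive measure.

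By Fubini's theorem this set contains a solitary point of differentiability with the following property. On the plane $\Pi$ through it, spanned by the first $r+1$ coordinate directions, the rank is at most $r$ almost everywhere. Hence $F(\Pi\cap B)$ has $(r+1)$-dimensional measure zero.

Take this point as origin and assume $F(0)=0$. Use maximum norms. Choose linear coordinates $(u,t)\in R^r\times R$ on $\Pi$ in which $G(u,t)=u+o(|u|+|t|)$. For small $\delta$, the box $|u|\le\delta$, $0\le t\le\delta$ lies in $B$, and on it

$$|G(u,t)-u|\le\tfrac14\max(|u|,t).$$

On the face $t=0$ we have $|G|\ge\frac34|u|$, so $|F|\le L|G|$ there for some constant $L$. On the face $t=\delta$ we have $|F|\ge\eta$ for some $\eta>0$, because the origin is solitary.

Let $y\in R^r$ and $s\in R$ satisfy $|y|<\delta/2$ and $L|y|<s<\eta$. The function

$$\varphi=|F|-s+L(2t/\delta-1)\,|G-y|$$

is negative on the face $t=0$ and positive on the face $t=\delta$. For $i\le r$, the function $f_i-y_i$ is negative on the face $u_i=-\delta$ and positive on the face $u_i=\delta$. By the Poincaré–Miranda theorem, continuous functions with these signs have a common zero in the box. At that zero $G=y$ and $|F|=s$.

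So the Lipschitz map $z\mapsto(z_1,\ldots,z_r,|z|)$ carries $F(\Pi\cap B)$ onto a subset of $R^{r+1}$ with interior points. This is impossible for a set of $(r+1)$-dimensional measure zero.

**Theorem 4 :** (i) *Let $N\ge2$, and let $\mu$ be a measure on $R^N$ such that $\mu\ge c\mathcal L$ on some open ball $B$, where $c>0$. Then no $N$ Lipschitz functions identify $\mu$.*

(ii) *No finite number of Lipschitz functions on $C[0,1]$ identify Wiener measure.*

*Proof :* (i) Suppose $F=(f_1,\ldots,f_N)$ identifies $\mu$. By Lemmas 3 and 4 its Jacobian is non-zero on a subset of $B$ of positive Lebesgue measure. The image under $F$ of $\mathcal L$ restricted to this subset is absolutely continuous. Hence $\mu F^{-1}\ge c'\mathcal L$ on some Borel set $E$ with $0<\mathcal L(E)<\infty$, where $c'>0$.

Translation is continuous in $L^1$. So for small $a>0$ there is a set $E_0$ of positive measure for which

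$$E_0,\quad E_0+ae_1,\quad E_0+ae_2,\quad E_0+ae_1+ae_2$$

all lie in $E$; here $e_1,e_2$ are the first two unit vectors. Shrinking $E_0$, we may take these sets to be disjoint. Let $\tau$ be the signed measure with densities $c',-c',-c',c'$ on them. Its one-dimensional marginals vanish, and its density $\varphi$ with respect to $\mu F^{-1}$ satisfies $|\varphi|\le1$. Then $(1+\varphi(F))\mu$ is a measure different from $\mu$, under which each $f_j$ has the same distribution.

(ii) Suppose $k$ Lipschitz functions identify Wiener measure. By Lévy's expansion, Brownian motion can be written as $\sum_{i=1}^{k+1}\zeta_iw_i+\beta$. Here the $w_i$ are linearly independent continuous functions, and the $\zeta_i$ are independent standard normal variables, independent of the process $\beta$. By Lemma 3 and Fubini's theorem there is a value $b$ of $\beta$ for which almost every $z\in R^{k+1}$ is solitary for $z\mapsto F(b+\sum z_iw_i)$. By Lemma 4 this map into $R^k$ has rank $k+1$ somewhere, which is absurd.

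**Theorem 5 :** *Under the hypotheses of Theorem* 4 (i), *no finite number of continuously differentiable functions identify $\mu$.*

*Proof :* Given $f_1,\ldots,f_k$, it suffices to find a bounded function $h$, vanishing off $B$ and not almost everywhere zero, such that $h\mathcal L$ has zero image under every $f_j$. For then $\mu+\varepsilon h\mathcal L$ is a second measure with the same distributions when $\varepsilon$ is small.

Add a coordinate function to the list. By shrinking $B$ finitely often we arrange two things. Each $f_j$ is constant or has non-vanishing gradient. Any two non-constant $f_j$ either have everywhere independent gradients or, by the implicit function theorem, are functions of one another. Discard the constants and keep one function from each dependent group. We may thus assume that the gradients are non-zero and pairwise independent. Normalize so that $B$ has centre $0$, $f_j(0)=0$, and $v_j=\nabla f_j(0)$ is a Euclidean unit vector.

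For small $\delta$ put

$$D=\{x:|x|<2\delta,\ |f_j(x)|<\delta\text{ for all }j\}.$$

Under $\mathcal L$ restricted to $D$, let $p_j$ be the density of $f_j$ on $(-\delta,\delta)$, and let $p_{ij}$ be the density of $(f_i,f_j)$, $i\ne j$. These are bounded, since each such function or pair is part of a coordinate system near $0$.

Each $p_j$ is also bounded away from zero. Indeed $|v_i\cdot v_j|<1$ for $i\ne j$. So for small $a>0$ the cylinder

$$C_j=\{tv_j+w:\ |t|\le1+a,\ w\perp v_j,\ |w|\le a\}$$

lies in the set where $|x|<2$ and $|v_i\cdot x|<1$ for all $i\ne j$. Now $f_i(\delta x)/\delta\to v_i\cdot x$ as $\delta\to0$, together with first derivatives, uniformly for $|x|\le2$. For small $\delta$, therefore, $|f_i|<\delta$ on $\delta C_j$ for $i\ne j$. Along each full segment of $\delta C_j$ parallel to $v_j$, the function $f_j$ increases through $[-\delta,\delta]$ with derivative at most $2$. This gives the lower bound.

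Define $S:\bigoplus_jL^2(p_j\,dt)\to L^2(D)$ by $Sg=\sum g_j(f_j)$. The components of $S^*\varphi$ are the conditional expectations of $\varphi$ given the $f_j$. Thus $S^*S=I+K$, where $K$ is an integral operator with the bounded kernels $p_{ij}(s,t)/(p_i(s)p_j(t))$. The operator $K$ is compact and its values are bounded functions. Hence $S^*S$ has closed range, and so has $S$.

If $S$ were onto, we would have $\|\varphi\|_2\le C\|S^*\varphi\|_2$ for all $\varphi$. Let $\varphi$ be the indicator of the ball of radius $r$ about $0$. Then $\|\varphi\|_2^2$ is a constant times $r^N$. Each component of $S^*\varphi$ is uniformly $O(r^{N-1})$ and has integral $O(r^N)$, so $\|S^*\varphi\|_2^2=O(r^{2N-1})$. As $N\ge2$, the inequality fails for small $r$.

Some bounded $\varphi$ therefore lies outside the range of $S$. Let $Sg$ be its orthogonal projection on that range. Then $g=S^*\varphi-Kg$ is bounded. So $h=\varphi-Sg$ is bounded and non-zero, and $S^*h=0$, as required.

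So far the functions have been chosen for one measure. Our last theorem chooses them in advance for a class of measures, still against unrestricted alternatives. Dimension means covering dimension.

**Theorem 6 :** *Let $Z$ be a countable union of compact subsets, each of dimension at most $d$, of a metric space $\mathfrak M$. There are $2d+2$ bounded continuous functions on $\mathfrak M$ which control, and satisfy* (1) *for, every $\mu$ with $\mu(Z)=1$. For each $d\ge0$ there are $\mathfrak M$ and $Z$ for which no $2d+1$ continuous functions identify all these measures.*

*Proof :* The map $x\mapsto(\min\{1,\rho(x,z_i)\})_{i\ge1}$ into the Hilbert cube is continuous and is one-to-one on $Z$. Every member of $\mathcal U$ is the inverse image of an open set. By (A) and (B) we may therefore assume that $\mathfrak M$ is compact. It then suffices to prove (1), since on a compact space identification implies control by passage to subsequences.

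Put $k=2d+2$, and write $Z$ as an increasing union of compact sets $Z_m$ of dimension at most $d$. Let $\mathcal P$ be the uniform closure of the class of continuous maps $\mathfrak M\to R^k$ whose range lies in a compact polyhedron of dimension at most $d+1$. Fix a compact $A\subset Z_m$, an open $U\supset A$, and $\varepsilon>0$. Consider those $F\in\mathcal P$ for which there are continuous $g_j:R\to[0,1]$ with

$$\sum g_j(f_j)>d+2-\varepsilon\ \text{ on }A,\qquad\sum g_j(f_j)<d+1+\varepsilon\ \text{ off }U. \tag{6}$$

They form an open set. To prove it dense, let $F$ have its range in such a polyhedron $K$. Triangulate $K$ finely, and let $L$ be the $d$-skeleton.

In the interior of each $(d+1)$-simplex take a closed ball $D$. A map into the $d$-sphere, defined on a closed subset of a compact metric space of dimension at most $d$, extends to that space (Hurewicz and Wallman, 1941, Theorem VI 4). So the restriction of $F$ to $A\cap F^{-1}(\partial D)$ extends to a map $A\cap F^{-1}(D)\to\partial D$. By Tietze's theorem this extends further to a map $F^{-1}(D)\to D$ agreeing with $F$ on $F^{-1}(\partial D)$.

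Replace $F$ on each $F^{-1}(D)$ by this map. Then compose with a self-map of each $(d+1)$-simplex which fixes its boundary and sends everything outside a smaller concentric ball to the boundary. We obtain a map $F':\mathfrak M\to K$, close to $F$, which carries an open set $O$ with $A\subset O\subset U$ into $L$.

For small $\eta>0$ put $V_j=s_j+\eta\mathbb Z$. The projection of $K$ on any $d+2$ coordinates is Lebesgue null. We may therefore choose the $s_j$ so that no $y\in K$ has $y_j\in V_j$ for more than $d+1$ indices. The points of $R^k$ with $y_j\in V_j$ for at least $d+2$ indices form the $d$-skeleton of a cubical grid.

There is a continuous map $\pi$ of $L$ into this skeleton which moves each coordinate by at most $\eta$. To obtain it, project radially from an omitted interior point in each grid cube of dimension $k$, then $k-1$, and so on down to $d+1$. Omitted points exist because each successive image is a Lipschitz image of $L$.

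Let $\lambda:\mathfrak M\to[0,1]$ be continuous, equal to $1$ on $A$ and to $0$ off $O$. Put $F''=(1-\lambda)F'+\lambda\,\pi(F')$ on $O$, and $F''=F'$ elsewhere. This map is close to $F'$. It factors, by way of $(F',\lambda)$, through the polyhedron $(K\times\{0\})\cup(L\times[0,1])$, which has dimension at most $d+1$. Piecewise linear approximation on this polyhedron shows that $F''\in\mathcal P$.

Take $g_j=1$ on $V_j$, vanishing outside so small a neighbourhood of $V_j$ that at most $d+1$ of the numbers $g_j(y_j)$ are non-zero at any $y\in K$. Then (6) holds for $F''$. This proves density.

Now apply Baire's theorem to the countably many cases in which $1/\varepsilon$ is an integer, $A=Z_m\cap\overline V$, and $V,U$ are finite unions of sets from a countable base with $\overline V\subset U$. By compactness, the resulting $F$ admits (6) for every choice of $A$, $U$ and $\varepsilon$.

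Let $\mu(Z)=1$, and let $\mu-\nu=\tau^+-\tau^-$ be the Jordan decomposition. Both parts have mass $\Delta=\|\mu-\nu\|$, and $\tau^+$ is carried by $Z$. Choose disjoint compact sets $A$ and $A'$, with $A$ in some $Z_m$, such that $\tau^+(A)$ and $\tau^-(A')$ exceed $\Delta-\varepsilon$. Using (6) with $U=\mathfrak M-A'$, we get

$$\sum_j\|\mu f_j^{-1}-\nu f_j^{-1}\|\ge\int\sum_jg_j(f_j)\,d(\mu-\nu)\ge(d+2-\varepsilon)(\Delta-\varepsilon)-(d+1+\varepsilon)\Delta-k\varepsilon.$$

Letting $\varepsilon\to0$ gives (1).

For the last assertion let $\mathfrak M$ be a simplex of dimension $2d+2$ and $Z$ its $d$-skeleton. By the topological Radon theorem (Bajmóczy and Bárány, 1979), every continuous $F:\mathfrak M\to R^{2d+1}$ takes the same value at points of two disjoint faces. There are only $2d+3$ vertices, so one of these faces lies in $Z$. The unit mass at the corresponding point is not identified.

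## 3. Concluding remarks and an unsolved problem

Theorem 1 adds an equivalent condition to Varadarajan's theorem: a random mapping is strongly measurable if and only if its distribution is controlled by two continuous real functions. As in his theorem, the condition can fail only if real-valued measurable cardinals exist (Marczewski and Sikorski, 1948).

The Corollary has a statistical reading. Let $\mu$ vanish on points and have separable support. Two ordinary Kolmogorov–Smirnov tests of uniformity, applied to $u_1(\xi_i)$ and to $u_2(\xi_i)$, together give a test of the hypothesis $\mu$. Each statistic has its classical null distribution, and the combined test is consistent against every alternative. This is an existence statement. The functions come from a category argument, and we claim nothing about power at a given sample size.

For a measure on $R^N$, the least number of Lipschitz functions which control it is at most $N+1$ by Theorem 3. By Theorem 4 it equals $N+1$ when $N\ge2$ and the measure dominates a multiple of Lebesgue measure on a ball. For general singular measures we have only the upper bound. Which geometric property of a measure determines this number? We do not know.
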